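\documentclass[11pt, letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm, booktabs, natbib}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\lb}{\mathsf{LB}}
\newcommand{\ub}{\mathsf{UB}}
\newcommand{\ATT}{\mathrm{ATT}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{Difference-in-differences Design with\\ Reluctant and Self-Censoring Respondents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Survey outcomes go missing for two reasons at once: some people are reluctant to answer anything, and some answers are more likely to be withheld than others. Existing nonparametric identification strategies allow one of these mechanisms or rely on an instrument. This paper shows that the other questions in the survey can correct for both, even when each of them is itself missing not at random. I let the odds of skipping a question be the product of a latent reluctance and an unknown function of the true answer. The joint distribution of reluctance, answers and treatment is unrestricted. For categorical questions, I give a necessary and sufficient condition for identifying the unknown functions, and I determine exactly which questionnaires meet it generically. Three questions on a common scale suffice. I then derive sharp bounds on the average treatment effect for all treated units in a difference-in-differences (DID) design. Each auxiliary question that a nonrespondent answers multiplies that person's contribution to the worst-case bounds by an identified factor below one. Consequently, on the order of $\log n$ questions are necessary and sufficient for root-$n$ estimation. No instrument, shadow variable, monotonicity or effect homogeneity is needed.
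\end{abstract}

\section{Introduction}

Parallel trends reduces the average treatment effect for the treated (ATT) to four population means. When the outcome is missing not at random (MNAR), these means are unknown. One solution is to change the estimand. \citet{shin2024} and \citet{rathnayake2024} adapt the trimming bounds of \citet{lee2009} to the effect among always-respondents, and the latter bound the overall ATT under further dominance assumptions. Another is to restrict the outcome model, as in the changes-in-changes approach of \citet{ghanem2024}. A third is to find an excluded variable. \citet{limu2026} use a shadow variable, which predicts the outcome but has no other link to response \citep{dhault2010}. \citet{shin2024}, building on \citet{dukes2022}, uses an instrumental variable (IV) for response together with a homogeneous bias assumption.

Shin also points to a resource that nearly every survey contains, namely the record of who answered the \emph{other} questions. Shin proposes these response indicators as instruments, asks which models would justify the IV assumptions, and suggests a separable logistic model as a candidate. The present paper starts from that suggestion. The natural reason for two response indicators to be associated is a shared reluctance to answer. If reluctance is related to the outcome trend, the indicators are not instruments. Moreover, the auxiliary questions may be self-censored, in the sense that whether they are answered depends on what the answer would have been.

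Reluctance and self-censoring have largely been studied separately. Latent propensity models \citep{matei2015,kuha2018}, conditional logistic weighting \citep{skinner2011} and the proximal DID approach of \citet{park2026} treat nonresponse as ignorable given latent variables. \citet{xie2026} also exclude self-censoring. The model of \citet{li2022} lets every question be self-censored, but makes each response indicator conditionally independent of the other answers, which in general rules out a reluctance related to those answers. The two mechanisms appear together in psychometric work on omitted test items \citep{mislevy1996,robitzsch2021}, with parametric models for the answers and the latent traits. To my knowledge, it has not been established what can be learned when both are present and the distribution of answers and reluctance is left unspecified.

In this paper, I answer three questions about that setting. First, can self-censoring be distinguished from reluctance? It can, through a linear system that compares people who skipped different questions but the same number of them. The system gives a necessary and sufficient condition (Theorem~\ref{thm:swap}) and an exact threshold on the numbers of answer categories (Theorem~\ref{thm:threshold}). Second, what does this reveal about the ATT? I obtain sharp bounds and show that they contract geometrically in the number of questions answered (Theorem~\ref{thm:att}). Third, how long must the questionnaire be? For root-$n$ estimation, the required length is of order $\log n$ (Theorem~\ref{thm:rate}).

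Two earlier ideas play a role. Removing a person effect by conditioning on a count is due to \citet{rasch1960}, and leaving the distribution of that count free follows \citet{tjur1982}. Bounds that shrink exponentially with panel length were obtained for fixed effects binary choice models by \citet{chernozhukov2013} and \citet{davezies2021}. In that literature the regressors are observed. Here the regressor of each binary choice is the answer itself, and it is hidden whenever the choice is to skip. The conditional likelihood therefore cannot be computed, and different arguments are required.

\section{Problems of the Existing Approaches}\label{sec:problems}

\subsection{Motivating Application}

\citet{shin2024} reanalyzes a study of development aid and political attitudes in Afghanistan. After treatment, about 65\% of the treated group did not report their confidence in local government, and the estimated always-respondent bounds for that outcome are $[-1,1]$. Each of four other attitude questions, however, was answered by more than 90\% of the same group. Those questions concern the president, the insurgents and similar topics, so they are unlikely to be either ignorably missing or excluded from the outcome. The aim is to use them anyway.

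\subsection{Setup and Notation}

Let $D_i\in\{0,1\}$ be the treatment group of unit $i$. The outcomes are $Y_{i1}=Y_{i1}(0)$ before treatment and $Y_{i2}=Y_{i2}(D_i)$ after it. The target is $\ATT=\E[Y_{i2}(1)-Y_{i2}(0)\mid D_i=1]$.

\begin{assumption}[Parallel trends]\label{a:pt}
$\E[Y_{i2}(0)-Y_{i1}\mid D_i=1]=\E[Y_{i2}(0)-Y_{i1}\mid D_i=0]$.
\end{assumption}

I take $Y_{i1}$ to be observed and relax this in Remark~\ref{r:baseline}. Then
\begin{equation}\label{eq:att}
\ATT=\theta_1-\theta_0-\beta,\qquad \theta_d=\E[Y_{i2}\mid D_i=d],
\end{equation}
where $\beta=\E[Y_{i1}\mid D_i=1]-\E[Y_{i1}\mid D_i=0]$ is identified. The index $i$ is dropped from now on.

The survey has items $j=0,\dots,K$, where $K\ge1$. Item $0$ is the outcome, $X_0=Y_2$. Items $1,\dots,K$ are auxiliary questions from either wave. The true answer $X_j$ lies in a set $\cX_j$ with $m_j$ elements, and $m_0\ge2$. The case $m_k=1$ represents an item for which only the response indicator is used. Write $y^-$ and $y^+$ for the extremes of $\cX_0$. Counterfactual outcomes are not restricted to this range.

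Let $R_j=1$ if $X_j$ is observed, and let $\mathcal A=\{j:R_j=1\}$ be the set of answered items. Finally, $Z$ is a fully observed variable with $L\ge1$ values. It may include $Y_1$, and it may be constant. Within a treatment group, the data reveal
\[
p_A(x_A,z)=\Pr(\mathcal A=A,\ X_A=x_A,\ Z=z).
\]
Statements without a group index are conditional on $D=d$ for a fixed $d$.

\subsection{Response Indicators as Instruments}

Let $\Delta Y=Y_2-Y_1$. Complete case analysis replaces $\E[\Delta Y]$ by $\mathrm{CC}=\E[\Delta Y\mid R_0=1]$. With $R_1$ as the instrument, Theorem~1 of \citet{shin2024} replaces it by
\[
\mathrm{IV}=\mathrm{CC}+\frac{\E[\Delta Y\mid R_1=1,R_0=1]-\E[\Delta Y\mid R_1=0,R_0=1]}{\Pr(R_0=0\mid R_1=0)-\Pr(R_0=0\mid R_1=1)}\,\Pr(R_0=0).
\]

\begin{proposition}[The IV correction has the wrong sign under shared reluctance]\label{prop:sign}
Let $U$ be a nondegenerate scalar such that $R_1$ is independent of $(\Delta Y,R_0)$ given $U$. Suppose that $\Pr(R_j=1\mid U)\in(0,1)$, $j=0,1$, and $\E[\Delta Y\mid U,R_0=1]$ are strictly decreasing in $U$, and that $\E[\Delta Y\mid U,R_0=1]\ge\E[\Delta Y\mid U,R_0=0]$. Then
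\[
\mathrm{IV}>\mathrm{CC}>\E[\Delta Y].
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:problems}.\end{proof}

Replacing $\Delta Y$ by $-\Delta Y$ covers selection in the opposite direction. Thus no monotone model of this kind satisfies the IV assumptions, and within each group the correction adds to the bias. This is no objection to a randomized incentive, which is Shin's leading example of an instrument. It shows that response indicators have to be used differently.

\section{The Proposed Methodology}\label{sec:method}

In this section, I first state the response model. I then identify self-censoring, bound the ATT, and determine how many questions are needed to estimate it.

\subsection{Separable Nonresponse}

The leading example is the following \emph{logistic model}. Each person has a reluctance $U>0$. Given $(U,X,Z,D)$, the response indicators are independent, with
\begin{equation}\label{eq:logit}
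\frac{\Pr(R_j=0\mid U,X,Z,D=d)}{\Pr(R_j=1\mid U,X,Z,D=d)}=U\,o_{dj}(X_j).
\end{equation}
The \emph{self-censoring functions} $o_{dj}>0$ are unknown, and the distribution of $(U,X,Z,D)$ is unrestricted. Item $j$ is free of self-censoring if $o_{dj}$ is constant. Identification requires only the following weaker condition.

\begin{assumption}[Separable nonresponse]\label{a:sep}
There are functions $o_{dj}>0$ and $h_d\ge0$ such that
\[
\Pr(\mathcal A=A\mid X=x,Z=z,D=d)=h_d(|A|,x,z)\prod_{j\notin A}o_{dj}(x_j).
\]
\end{assumption}

The logistic model is the case $h(s,x,z)=\E\big[U^{K+1-s}/\prod_j\{1+Uo_j(x_j)\}\mid X=x,Z=z\big]$. Under Assumption~\ref{a:sep}, \emph{how many} questions a person skips may depend on all the true answers in any way. The restriction concerns \emph{which} questions are skipped. For someone who skips exactly one of $j$ and $k$, the odds that it is $j$ are $o_j(X_j)/o_k(X_k)$. A common factor in $o=(o_0,\dots,o_K)$ can be absorbed into $h$, so $o$ matters only up to scale.

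\begin{remark}[The missingness of the outcome is unrestricted]
Take any distribution of the treatment, potential outcomes, principal strata of outcome response, auxiliary answers and $Z$, with $0<\Pr(R_0=1\mid X,Z,D)<1$. Define $U$ as the corresponding odds of nonresponse divided by $o_{D0}(X_0)$, and draw $R_1,\dots,R_K$ from \eqref{eq:logit}. The logistic model then holds. Principal strata may therefore depend on treatment selection, and effects may differ across strata. These are the two challenges singled out by \citet{shin2024}.
\end{remark}

Write $o_A(x)=\prod_{j\in A}o_j(x_j)$ and $\mu_s(x,z)=\Pr(X=x,Z=z)\,h(s,x,z)\prod_{j=0}^Ko_j(x_j)$. Assumption~\ref{a:sep} becomes
\begin{equation}\label{eq:mu}
\Pr(\mathcal A=A,X=x,Z=z)=\mu_{|A|}(x,z)/o_A(x).
\end{equation}
Conversely, any nonnegative arrays $\mu=(\mu_0,\dots,\mu_{K+1})$ for which \eqref{eq:mu} sums to one define a distribution satisfying the assumption. Summing over the missing answers gives
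\begin{equation}\label{eq:marg}
o_A(x)\,p_A(x_A,z)=\sum_{x_{A^c}}\mu_{|A|}(x,z).
\end{equation}
Given $o$, the data thus reveal exactly the $s$-item marginals of each $\mu_s$. I say that the distribution has \emph{full support} if all entries of $\mu$ are positive.

\subsection{Identification of Self-Censoring with Swap Equations}

Take items $j\ne k$ and a set $B$ containing neither. By \eqref{eq:mu},
\begin{equation}\label{eq:fullswap}
o_j(x_j)\Pr(\mathcal A=B\cup\{j\},X=x,Z=z)=o_k(x_k)\Pr(\mathcal A=B\cup\{k\},X=x,Z=z).
\end{equation}
Neither probability is observed. However, the weight on each side involves only an answer that was reported on that side. We can therefore sum over the answers outside $B$, and find that $v=o$ solves the \emph{swap equations}
\begin{equation}\label{eq:swap}
\sum_{x_j}v_j(x_j)\,p_{B\cup\{j\}}(x_B,x_j,z)=\sum_{x_k}v_k(x_k)\,p_{B\cup\{k\}}(x_B,x_k,z)
\end{equation}
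for all $j,k,B,x_B,z$. This is a linear system with observed coefficients. Let $\cV\subseteq\mathbb R^{m_0+\dots+m_K}$ be its solution space.

\begin{theorem}[Identification of self-censoring]\label{thm:swap}
Suppose Assumption~\ref{a:sep} holds.
\begin{enumerate}
\item If $\dim\cV=1$, then $o$ is identified up to scale.
\item Under full support, every $v\in\cV$ close enough to $o$ is the vector of self-censoring functions of an observationally equivalent distribution. Hence $\dim\cV=1$ is also necessary.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:swap}.\end{proof}

The rank condition concerns only the observed distribution. The next result determines which questionnaires can satisfy it.

\begin{theorem}[Exact threshold for generic identification]\label{thm:threshold}
Fix any $o>0$ and consider the condition
\begin{equation}\label{eq:threshold}
\begin{cases}
m_0+m_1-1\le L & \text{if }K=1,\\[2pt]
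m_j\le M_j\equiv L\sum_{k\ne j}\prod_{l\ne j,k}m_l\ \text{ for every }j & \text{if }K\ge2.
\end{cases}
\end{equation}
If \eqref{eq:threshold} holds, then $\dim\cV=1$ for Lebesgue almost every $\mu$. If it fails, then $\dim\cV\ge2$ for every $\mu$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:threshold}.\end{proof}

With three items and no $Z$, the condition is the triangle inequality $m_j\le m_k+m_l$. In particular, the outcome and two other questions on the same scale generically identify all three self-censoring functions. With $K$ bare response indicators, the condition is $m_0\le KL$. A baseline outcome helps by raising $L$, although it may be related to both the outcome and reluctance and so need not be a valid instrument or shadow variable.

One may ask whether another response curve, such as a probit, could replace \eqref{eq:logit}. With one auxiliary item it cannot. The argument adapts that of \citet{chamberlain2010} to censored regressors.

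\begin{proposition}[Necessity of separability]\label{prop:necessity}
Let $K=1$, and let $R_0,R_1$ be independent given $(U,X,Z)$, with odds of nonresponse $O_j(U,X_j)$. Suppose each $O_j(\cdot,x_j)$ is positive and continuous on $(0,\infty)$, with limit $0$ at $0$ and limit $\infty$ at $\infty$, and that $(U,X,Z)$ has full support. If $O$ is not of the form $\phi(u)o_j(x_j)$, there is $\delta>0$ such that every $O'$ with $\sup|\log(O'/O)|<\delta$ generates the same observed distribution under some distribution of $(U,X,Z)$. This holds for every $L$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:necessity}.\end{proof}

\subsection{Partial Identification of ATT}

Knowing $o$ does not identify response probabilities, because these also depend on reluctance. The idea is to estimate each person's reluctance from the questions that person skipped. For constants $c_k$, define the observed variables
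\begin{equation}\label{eq:T}
T=\sum_{k=1}^Kc_k(1-R_k)\prod_{l=1}^{k-1}\{1-c_lR_lo_l(X_l)\},\qquad Q=\prod_{k=1}^K\{1-c_kR_ko_k(X_k)\}.
\end{equation}
In the logistic model, $\E[T\mid U,X,Z]=U(1-\E[Q\mid U,X,Z])$. When $Q$ is small, $1+o_0(Y_2)T$ is therefore nearly unbiased for the inverse response probability. In each group, set
\[
c_k=\frac{2}{\max o_k+\min o_k},\qquad \rho_k=\frac{\max o_k-\min o_k}{\max o_k+\min o_k}<1,\qquad \bar y=\frac{y^++y^-}{2},
\]
and define
\begin{align*}
\psi_d&=\bar y+\E\big[R_0(Y_2-\bar y)\{1+o_0(Y_2)T\}\mid D=d\big],\\
b_d&=\E\Big[(1-R_0)\prod_{k\ge1:\,R_k=1}\rho_k\ \Big|\ D=d\Big].
\end{align*}
Neither quantity depends on the scale of $o$. Also, let $\lb_d$ and $\ub_d$ be the minimum and maximum of
\begin{equation}\label{eq:lp}
\sum_{A,x,z}x_0\,\mu_{|A|}(x,z)/o_A(x)\quad\text{subject to }\mu\ge0\text{ and \eqref{eq:marg}}
\end{equation}
in group $d$. These are linear programs.

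\begin{theorem}[Bounds on ATT]\label{thm:att}
Suppose Assumptions~\ref{a:pt} and~\ref{a:sep} hold and $\dim\cV=1$ in both groups.
\begin{enumerate}
\item \textbf{Geometric contraction}: $\psi_d$ and $b_d$ are identified, and
\[
\big|\ATT-(\psi_1-\psi_0-\beta)\big|\le\tfrac12(y^+-y^-)(b_0+b_1).
\]
\item \textbf{Sharp bounds}: The identified set of the ATT is $[\lb_1-\ub_0-\beta,\ \ub_1-\lb_0-\beta]$.
\item \textbf{Optimality of the factors}: Fix any $o$ with $\rho_1,\dots,\rho_K>0$. Over distributions with $\dim\cV=1$ and $b_d>0$, the supremum of $(\ub_d-\lb_d)/\{(y^+-y^-)b_d\}$ is one.
\item \textbf{Identified subgroups}: Under full support, for $A\subseteq\{1,\dots,K\}$, the nonrespondent mean $\E[Y_2\mid\mathcal A=A,D=d]$ is point identified if and only if $\rho_k=0$ for some $k\in A$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:att}.\end{proof}

The worst-case bounds of \citet{manski1989} correspond to $b_d=\Pr(R_0=0\mid D=d)$. Part~1 discounts each nonrespondent by $\rho_k$ for every auxiliary question $k$ that the person answered. It does not matter how strongly the outcome is self-censored, and $b_d$ involves no measure of how well the auxiliary answers predict the outcome.

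In the logistic model, suppose that the auxiliary response probabilities given $(U,X,Z,D)$ are at least $\varepsilon$ and that $\rho_k\le\rho$. Conditional independence gives
\[
b_d\le\Pr(R_0=0\mid D=d)\,\{1-\varepsilon(1-\rho)\}^K.
\]
For example, if $\varepsilon=0.9$ and the odds of skipping vary threefold across the answers to every question, ten questions narrow the worst-case bounds by a factor of more than 390.

\begin{corollary}[Point identification of ATT]\label{cor:point}
Under the conditions of Theorem~\ref{thm:att}, suppose that in each group at most $s$ auxiliary items are self-censored and every person answers more than $s$ items. Then $\ATT=\psi_1-\psi_0-\beta$.
\end{corollary}
\begin{proof}
Every nonrespondent answers an item with $\rho_k=0$, so $b_0=b_1=0$.
\end{proof}

The researcher need not know which items are self-censored, since the swap equations reveal this. For $K\ge3$ and items on a common scale, the rank condition holds generically using only people who skip a single question (Appendix~\ref{app:direct}), so it is compatible with the corollary for any $s<K$.

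\begin{remark}[Missing pre-treatment outcomes]\label{r:baseline}
The proof of part~1 bounds each mean separately. If $Y_1$ is also incomplete and satisfies the same conditions with its own auxiliary items, the construction applies to all four means and the four error bounds add. Reluctance may then differ arbitrarily between waves.
\end{remark}

\subsection{Estimation of ATT with Logarithmically Many Questions}

As $K$ grows the bounds tighten, but more self-censoring functions must be estimated. I now show that this cost stays bounded and that geometric contraction is the best possible.

Let every item have $m\ge2$ categories, with $y^\pm=\pm1$ and $|Y_1|\le1$. Fix $\varepsilon\in(0,1/2)$ and $\Lambda\ge1$. For $3\le k\le K$, let $G_k$ be the coefficient matrix of the swap equations for the four items $\{0,1,2,k\}$, disregarding the others. Let $\cP_K(\sigma)$ be the set of distributions satisfying Assumption~\ref{a:pt} and the logistic model such that, in each group:
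\begin{enumerate}
\item[(a)] $\Pr(D=d)\ge\varepsilon$, and $\Pr(R_j=1\mid U,X,Z,D=d)\ge\varepsilon$ for all $j$;
\item[(b)] $o_0(1)=1$, and $1/\Lambda\le o_j\le\Lambda$ for all $j$;
\item[(c)] $\|G_kv\|\ge\sigma\|v\|$ for all $k$ and all $v$ with $v_0(1)=0$.
\end{enumerate}
Condition (c) is a quantitative form of the rank condition.

The estimator has two steps, carried out in each group. First, minimize $\|\widehat G_kv\|$ subject to (b), where $\widehat G_k$ uses sample frequencies. Take $\hat o_k$ from the $k$th problem and $\hat o_0,\hat o_1,\hat o_2$ from the problem with $k=3$. Second, compute $\widehat T$ from \eqref{eq:T} with $\hat o$ and $c_k=1/(2\Lambda)$, and let $\hat\theta_d$ be the group average of $R_0Y_2\{1+\hat o_0(Y_2)\widehat T\}$. Put $\widehat\ATT=\hat\theta_1-\hat\theta_0-\hat\beta$, where $\hat\beta$ is the sample analogue of $\beta$ and empty averages are zero.

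\begin{theorem}[Minimax risk]\label{thm:rate}
For every sufficiently small $\sigma>0$, there are $c,C>0$ and $\gamma_1,\gamma_2\in(0,1)$, depending only on $(m,L,\varepsilon,\Lambda,\sigma)$, such that for all $K\ge3$ and every i.i.d.\ sample size $n$,
\[
c\,(n^{-1/2}+\gamma_1^K)\le\inf_{\hat\tau}\sup_{\cP_K(\sigma)}\E|\hat\tau-\ATT|\le\sup_{\cP_K(\sigma)}\E|\widehat\ATT-\ATT|\le C\,(n^{-1/2}+\gamma_2^K).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:rate}.\end{proof}

The root-$n$ rate is thus attainable when $K$ exceeds a large multiple of $\log n$, and unattainable when $K$ is below a small multiple of it. There is no upper limit on $K$, and the sample need not contain anyone who answered every question.

\section{Numerical Illustration}

The following example can be computed exactly. In the treated group, let $Y_1=0$ and $V\sim\mathrm{Beta}(9,1)$. Given $V$, let $Y_2,R_0,R_1,R_2,R_3$ be independent Bernoulli$(V)$ variables. This is \eqref{eq:logit} with $U=(1-V)/V$, $o\equiv1$ and three bare response indicators.

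The researcher does not know that self-censoring is absent. The swap equations give $v_1=v_2=v_3$ and
\[
v_0(0)+\{v_0(1)-v_0(0)\}\frac{9+s}{14}=v_1\qquad\text{for }s=1,2,3,
\]
so $\dim\cV=1$ and the data reveal it. Here $b_1=\E[(1-V)^4]=1/715$. Table~\ref{tab:example} compares the methods. Used as an instrument, a response indicator multiplies the complete case bias by eleven. Used in the swap equations, three indicators determine the mean to within $0.001$.

\begin{table}[ht]
\centering
\begin{tabular}{lc}
\toprule
Quantity & Population value\\
\midrule
True mean $\theta_1$ & $0.9000$\\
Complete case analysis & $0.9091$\\
IV correction using $R_1$ & $1.0008$\\
Worst-case bounds & $[0.8182,\ 0.9182]$\\
$\psi_1\pm b_1/2$ & $[0.8991,\ 0.9005]$\\
\bottomrule
\end{tabular}
\caption{Post-treatment Mean of the Treated Group under Different Methods.}
\label{tab:example}
\end{table}

\section{Concluding Remarks}

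Under separable nonresponse, a few incomplete questions are enough to tell self-censoring from reluctance, and a moderate number nearly determines the ATT for the entire treated group. The main limitation is separability itself. Reluctance must shift the log odds of skipping each item by the same amount, and one answer must not single out another question to be skipped. The assumption can be refuted, since \eqref{eq:marg} must have a solution with $o>0$ and $\mu\ge0$, but it cannot be verified. Nothing is learned about people who answer none of the items. Attrition from a whole wave is therefore covered only if items from another wave share the same reluctance.

Several problems remain open. The bases $\gamma_1$ and $\gamma_2$ in Theorem~\ref{thm:rate} differ, so the constant in front of $\log n$ is undetermined. Theorems~\ref{thm:swap} and~\ref{thm:threshold} concern categorical answers, and continuous answers call for an operator version of the rank condition. Finally, Proposition~\ref{prop:necessity} covers one auxiliary item, and longer questionnaires may permit other response curves.

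\appendix

\section{Proofs of Section~\ref{sec:problems}}\label{app:problems}

\begin{proof}[Proof of Proposition~\ref{prop:sign}]
Write $\pi_j(U)=\Pr(R_j=1\mid U)$ and $g(U)=\E[\Delta Y\mid U,R_0=1]$. Two strictly decreasing functions of a nondegenerate variable have positive covariance. Hence
\begin{align*}
\operatorname{Cov}(R_1,R_0)&=\operatorname{Cov}\{\pi_1(U),\pi_0(U)\}>0,\\
\operatorname{Cov}(R_1,\Delta Y\mid R_0=1)&=\operatorname{Cov}\{\pi_1(U),g(U)\mid R_0=1\}>0.
\end{align*}
The denominator and numerator of the IV correction are thus positive. Finally,
$\mathrm{CC}=\E[\pi_0(U)g(U)]/\E[\pi_0(U)]>\E[g(U)]\ge\E[\Delta Y]$.
\end{proof}

\section{Proofs of Section~\ref{sec:method}}

\subsection{Proof of Theorem~\ref{thm:swap}}\label{app:swap}

\begin{proof}
The space $\cV$ depends only on the observed distribution, and it contains the self-censoring functions of every distribution compatible with the data. This proves part~1.

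For part~2, let $v\in\cV$ be positive and put $\nu_A=v_Ap_A$. Multiplying \eqref{eq:swap} by $v_B$ shows that $\nu_{B\cup\{j\}}$ and $\nu_{B\cup\{k\}}$ have the same marginal on $(x_B,z)$. Fix $s$ and a set $E$ with $|E|\le s$. Any two sets of size $s$ containing $E$ are linked by single exchanges that keep $E$. The marginal of $\nu_A$ on $(x_E,z)$ is therefore the same for all such $A$. Call it $\nu_{s,E}$.

Consistent marginals always have a signed extension \citep[cf.][]{kellerer1964}. An explicit one is
\[
\tilde\mu_s^v(x,z)=\sum_{|C|\le s}\ \sum_{E\subseteq C}(-1)^{|C\setminus E|}\,\frac{\nu_{s,E}(x_E,z)}{\prod_{l\notin E}m_l}.
\]
To verify this, take $|A|=s$ and sum over $x_{A^c}$. If $C$ contains some $j\notin A$, summing over $x_j$ cancels the terms $E$ and $E\cup\{j\}$ in pairs. The terms with $C\subseteq A$ add up to $\nu_A/\prod_{l\notin A}m_l$ by M\"obius inversion. The marginal is thus $\nu_A$.

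Now set $\mu^v=\mu+\tilde\mu^v-\tilde\mu^o$. The pair $(v,\mu^v)$ satisfies \eqref{eq:marg}. Since $\mu>0$ and $\tilde\mu^v$ is continuous in $v$, we have $\mu^v>0$ for $v$ near $o$. Then \eqref{eq:mu} with $(v,\mu^v)$ defines a positive measure with the same observed probabilities $p_A$, and so with total mass one. By \eqref{eq:fullswap}, it differs from the original distribution unless $v$ is proportional to $o$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

\begin{proof}
Substitute $v_j=o_jw_j$ in \eqref{eq:swap} and multiply by $o_B$. By \eqref{eq:marg}, the system becomes
\begin{equation}\label{eq:w}
\sum_{x_{B^c}}\{w_j(x_j)-w_k(x_k)\}\,\mu_{|B|+1}(x,z)=0.
\end{equation}
A common constant always solves \eqref{eq:w}, and $\dim\cV=1$ means that there is no other solution.

\medskip\noindent\textbf{Necessity.} If $K=1$, there are $L$ equations in $m_0+m_1$ unknowns, so $\dim\cV\ge m_0+m_1-L$.

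Let $K\ge2$, and look for solutions with $w_k=0$ for all $k\ne j$. Let $\mathcal F_s$ be the span of the functions of $x_{-j}$ that depend on at most $s-1$ coordinates. Then \eqref{eq:w} is equivalent to
\begin{equation}\label{eq:single}
\sum_xw_j(x_j)f(x_{-j})\mu_s(x,z)=0\qquad\text{for all }f\in\mathcal F_s,\ 1\le s\le K,\text{ and }z.
\end{equation}
A product basis gives $\dim\mathcal F_s=\sum_{C\not\ni j,\,|C|\le s-1}\prod_{l\in C}(m_l-1)$. Using a basis of each $\mathcal F_s$, the number of equations is
\[
L\sum_{s=1}^K\dim\mathcal F_s=L\sum_{C\not\ni j}(K-|C|)\prod_{l\in C}(m_l-1)=L\sum_{k\ne j}\ \sum_{C\not\ni j,k}\ \prod_{l\in C}(m_l-1)=M_j.
\]
If $m_j>M_j$, there is a nonzero solution, and it is not a common constant.

\medskip\noindent\textbf{Sufficiency.} The coefficients of \eqref{eq:w} are linear in $\mu$. Suppose a submatrix has rank $r$ for one real array $\mu$, of any signs. One of its minors of order $r$ is then a nonzero homogeneous polynomial, so the rank is at least $r$ for almost every normalized $\mu\ge0$. We may therefore use a different array in each step below. The items play symmetric roles, so relabel them to have $m_0\ge\dots\ge m_K$. Steps 1 to 3 cover all cases except $(K,L)=(2,1)$.

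\emph{Step 1.} Take $(j,k)=(K-1,K)$ and let $B$ contain all other items. There are at least $m_j+m_k-1$ values of $(x_B,z)$. This follows from \eqref{eq:threshold} if $K=1$, from $Lm_0\ge2m_0$ if $K=2$ and $L\ge2$, and from $m_0m_1\ge m_0+m_1-1$ if $K\ge3$. Choose a spanning tree of the complete bipartite graph on $\cX_j$ and $\cX_k$. Assign a different value of $(x_B,z)$ to each edge, and let the corresponding slice of $\mu_K$ be a point mass on that edge. The equations say that $w_j(x_j)=w_k(x_k)$ along every edge. Thus, generically, $w_{K-1}$ and $w_K$ equal a common constant. This settles $K=1$. For $K\ge2$, subtract the constant from all of $w$.

\emph{Step 2.} For $1\le j\le K-2$, take $k=K$ and let $B$ contain all other items. Since $0\in B$, there are at least $m_j$ values of $(x_B,z)$. Let $m_j$ slices of $\mu_K$ be point masses with distinct values of $x_j$. Because $w_K=0$, this gives $w_j=0$ generically.

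\emph{Step 3.} It remains to solve \eqref{eq:single} for $j=0$. Choose a basis $f_{sa}$ of $\mathcal F_s$ that is orthonormal for counting measure, and put $\mu_s(x,z)=\sum_at_{saz}(x_0)f_{sa}(x_{-0})$. The equations become $\sum_{x_0}w_0(x_0)t_{saz}(x_0)=0$ for $M_0\ge m_0$ vectors $t_{saz}$ of our choice. Hence $w_0=0$ generically.

\emph{Step 4.} Let $K=2$ and $L=1$. For each $j$, take an orthonormal basis $e_{j1},\dots,e_{j,m_j-1}$ of the mean-zero functions under the uniform distribution on $\cX_j$. List these $N=\sum_j(m_j-1)$ functions item by item. Since $m_0\le m_1+m_2$, no item has more than $\lceil N/2\rceil$ of them. Pair the function in position $a$ with that in position $a+\lceil N/2\rceil$, for $a\le\lfloor N/2\rfloor$. Paired functions belong to different items, and at most one function is unpaired. Let
\[
\mu_2(x)=1+\sum_{\text{pairs }(e_{ja},\,e_{lb})}e_{ja}(x_j)e_{lb}(x_l).
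\]
For $B=\{l\}$, expand \eqref{eq:w} in the basis $1,e_{l1},e_{l2},\dots$. The constant term says that $w_j$ and $w_k$ have the same uniform mean. If $e_{lb}$ is paired with $e_{ja}$, its coefficient says that $w_j$ is orthogonal to $e_{ja}$. After subtracting a common constant, $w$ therefore vanishes, except possibly for a component $te_{ja}$ along the unpaired function. In that case let $\mu_1$ be a point mass at some $x$ with $e_{ja}(x_j)\ne0$. The equations with $B=\emptyset$ give $t=0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:necessity}}\label{app:necessity}

\begin{proof}
Let $g(u,x)$ be the vector of probabilities of the $(m_0+1)(m_1+1)$ possible observed records given $U=u$ and $X=x$. Suppose $\alpha^\top g(u,x)=0$ for all $(u,x)$. Index the entries of $\alpha$ by $(R_0,R_1)$ and the reported answers. Multiplying by $(1+O_0)(1+O_1)$ gives
\[
\alpha_{11}(x)+\alpha_{10}(x_0)O_1(u,x_1)+\alpha_{01}(x_1)O_0(u,x_0)+\alpha_{00}O_0(u,x_0)O_1(u,x_1)=0.
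\]
Letting $u\to0$ shows $\alpha_{11}=0$. Dividing by $O_0O_1$ and letting $u\to\infty$ shows $\alpha_{00}=0$. Hence $\alpha_{10}(x_0)O_1(u,x_1)=-\alpha_{01}(x_1)O_0(u,x_0)$. If one of these coefficients is nonzero, all of them are. All the functions $O_j(\cdot,x_j)$ are then proportional, which is excluded. Thus $\alpha=0$.

The observed distribution given $Z=z$ is $p_z=\E[g(U,X)\mid Z=z]$. It is interior to the convex cone generated by the vectors $g(u,x)$. Otherwise some $\alpha\ne0$ would satisfy $\alpha^\top g\ge0$ and $\alpha^\top p_z\le0$, and full support and continuity would force $\alpha^\top g\equiv0$.

Choose a full-dimensional simplex in the cone with $p_z$ in its interior, and write each vertex as a finite nonnegative combination of vectors $g(u,x)$. Replacing $O$ by $O'$ in these combinations moves the vertices by an amount that vanishes with $\delta$. For small $\delta$ the new simplex still contains $p_z$, for each of the finitely many $z$. So $p_z$ is a nonnegative combination of the probability vectors generated by $O'$. The weights must sum to one, and they give the required distribution of $(U,X)$ given $Z=z$.
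\end{proof}

\subsection{Proof of Theorem~\ref{thm:att}}\label{app:att}

\begin{lemma}\label{lem:tele}
Under Assumption~\ref{a:sep}, for any constants $c_k$ and any function $f$,
\[
\E[f(Y_2)]=\E\big[R_0f(Y_2)\{1+o_0(Y_2)T\}\big]+\E[(1-R_0)f(Y_2)Q].
\]
\end{lemma}
\begin{proof}
Let $Q_k=\prod_{l=1}^{k}\{1-c_lR_lo_l(X_l)\}$, with $Q_0=1$. Telescoping gives
\[
1-Q=\sum_{k=1}^Kc_kR_ko_k(X_k)Q_{k-1}.
\]
The variable $f(Y_2)Q_{k-1}$ depends only on $X$ and on indicators other than $R_0$ and $R_k$. Summing \eqref{eq:fullswap} for the pair $(0,k)$ against it yields
\begin{equation}\label{eq:term}
\E[f(Y_2)Q_{k-1}(1-R_0)R_ko_k(X_k)]=\E[f(Y_2)Q_{k-1}R_0(1-R_k)o_0(Y_2)].
\end{equation}
Multiply by $c_k$ and sum over $k$ to get $\E[(1-R_0)f(Y_2)(1-Q)]=\E[R_0f(Y_2)o_0(Y_2)T]$. This is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:att}]
\textbf{Part 1.} By Theorem~\ref{thm:swap}, $\psi_d$ and $b_d$ are identified. The choice of $c_k$ gives $|1-c_ko_k|\le\rho_k$, so $|Q|\le\prod_{k\ge1:R_k=1}\rho_k$. Lemma~\ref{lem:tele} with $f(y)=y-\bar y$ gives $|\theta_d-\psi_d|\le(y^+-y^-)b_d/2$. Now apply \eqref{eq:att}.

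\medskip\noindent\textbf{Part 2.} Since $o$ is identified up to scale, the distributions of $(\mathcal A,X,Z)$ compatible with the data are exactly those given by \eqref{eq:mu} for $\mu$ feasible in \eqref{eq:lp}. The feasible set is a compact polytope and the objective is $\theta_d$, so the attainable values form $[\lb_d,\ub_d]$. The two groups can be chosen separately. Given such choices, draw $Y_1$ from its observed conditional distribution given the other observed data. For treated units set $Y_2(0)=Y_1+\theta_0-\E[Y_1\mid D=0]$. This reproduces the data and satisfies both assumptions, so every point of the stated interval is attained.

\medskip\noindent\textbf{Part 3.} Put $x_0^\pm=y^\pm$. For $k\ge1$, let $x_k^+$ maximize and $x_k^-$ minimize $1/o_k$, with values $q_k^\pm$. Then $\rho_k=(q_k^+-q_k^-)/(q_k^++q_k^-)$. Fix one value of $z$. On the cube $\prod_j\{x_j^-,x_j^+\}$, let $\chi_j(x_j^\pm)=\pm1$ and
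\[
\mu_K^\pm(x,z)=a\Big\{1\pm\prod_{j=0}^K\chi_j(x_j)\Big\},
\]
with all other entries of $\mu^\pm$ equal to zero. The two arrays have the same $K$-item marginals. They therefore share the normalizing constant $a$ and generate the same observed distribution. Every nonrespondent has $\mathcal A=\{1,\dots,K\}$, and $\Pr(R_0=0)=2a\prod_k(q_k^++q_k^-)$. The two values of $\theta_d$ differ by
\[
2a(y^+-y^-)\prod_k(q_k^+-q_k^-)=(y^+-y^-)\Pr(R_0=0)\prod_k\rho_k=(y^+-y^-)b_d.
\]
To obtain the rank condition, note that \eqref{eq:threshold} holds under the hypotheses of the theorem. Hence some $\mu^*$ has $\dim\cV=1$ with this $o$. The pair $(1-t)\mu^\pm+t\mu^*$ is still observationally equivalent. It has $\dim\cV=1$ for all but finitely many $t$, because a suitable minor is a polynomial in $t$ that is nonzero at $t=1$. Letting $t\downarrow0$ shows that the supremum is at least one. Part~1 shows that it is at most one.

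\medskip\noindent\textbf{Part 4.} Suppose $o_k$ is constant for some $k\in A$, and let $A'=(A\setminus\{k\})\cup\{0\}$. By \eqref{eq:fullswap},
\[
\E[Y_2\mathbf 1\{\mathcal A=A\}]=\E[Y_2\,o_0(Y_2)\mathbf 1\{\mathcal A=A'\}]/o_k,
\]
which is identified. Otherwise, add to $\mu_{|A|}$ the array $t\bigotimes_{j\in A\cup\{0\}}(\delta_{x_j^+}-\delta_{x_j^-})$, with the remaining coordinates and $z$ held at fixed values. Every set of size $|A|$ omits an element of $A\cup\{0\}$, so \eqref{eq:marg} is unaffected. The array stays positive for small $t$, while $\E[Y_2\mathbf 1\{\mathcal A=A\}]$ changes by $t(y^+-y^-)\prod_{k\in A}(q_k^+-q_k^-)\ne0$.
\end{proof}

\begin{remark}[The necessity statements in the logistic model]
Suppose \eqref{eq:logit} holds, every $(x,z)$ has positive probability, and $U$ has at least $K+2$ support points given each $(x,z)$. Then $\mu_s(x,z)=\int u^{K+1-s}\,H_{xz}(du)$, where $H_{xz}(du)=\Pr(du,x,z)/\prod_j\{u+1/o_j(x_j)\}$. This moment vector is interior to the cone of moment vectors of positive measures on $(0,\infty)$, since a supporting hyperplane would give a nonzero polynomial of degree at most $K+1$ with $K+2$ roots. All normalized pairs near $(o,\mu)$ therefore also come from the logistic model. Consequently, Theorem~\ref{thm:swap} and part~4 of Theorem~\ref{thm:att} remain true for a researcher who imposes \eqref{eq:logit}.
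\end{remark}

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

\begin{proof}
Constants denoted by $C$ do not depend on $n$ or $K$.

\medskip\noindent\textbf{Upper bound.} Fix a group and condition on its sample size $n_d\ge1$. Any subset of the items follows the logistic model, so $G_ko=0$, with $o$ restricted to the four items. If $\hat v$ is the constrained minimizer, then (c) gives
\[
\sigma\|\hat v-o\|\le\|G_k\hat v\|\le\|\widehat G_ko\|+\|(G_k-\widehat G_k)\hat v\|\le C\|\widehat G_k-G_k\|.
\]
The matrix $\widehat G_k$ has fixed size and its entries are signed sample frequencies. Hence $\delta_j=\max|\hat o_j-o_j|$ satisfies $\E[\delta_j^2]\le C/n_d$ for every $j$.

Put $\eta=1-1/(2\Lambda^2)$, $\gamma_2=1-\varepsilon/(2\Lambda^2)$ and $W_k=\eta^{R_1+\dots+R_{k-1}}$. Conditional independence and (a) give $\E[W_k^2]\le\E[W_k]\le\gamma_2^{k-1}$. Whether computed with $o$ or $\hat o$, the $l$th factor in the products in \eqref{eq:T} lies in $[1/2,\eta^{R_l}]$. Changing one factor at a time therefore gives
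\[
0\le Q\le W_{K+1},\qquad 0\le T,\widehat T\le\sum_{k=1}^KW_k,\qquad|\widehat T-T|\le\sum_{k=1}^KW_k\sum_{l=1}^{k-1}\delta_l.
\]
Let $\tilde\theta_d$ be the estimator computed with the true $o$. By Lemma~\ref{lem:tele}, its bias is at most $\gamma_2^K$ in absolute value. Its variance is at most $C/n_d$, because $\E[T^2]^{1/2}\le\sum_k\gamma_2^{(k-1)/2}\le C$. Writing $\overline W_k$ for the group average of $W_k$, the Cauchy--Schwarz inequality gives
\[
\E|\hat\theta_d-\tilde\theta_d|\le\Lambda\sum_{k=1}^K\sum_{l=0}^{k-1}\E[\overline W_k\delta_l]\le\frac{C}{\sqrt{n_d}}\sum_{k\ge1}k\gamma_2^{(k-1)/2}\le\frac{C}{\sqrt{n_d}}.
\]
The group average of $Y_1$ has mean absolute error at most $n_d^{-1/2}$. Finally, $n_d$ is binomial with success probability at least $\varepsilon$, so $\E[\max(n_d,1)^{-1/2}]\le Cn^{-1/2}$. This proves the upper bound.

\medskip\noindent\textbf{A base distribution.} Consider four items with $o\equiv1$ and $U$ supported on five fixed points of $(0,1]$. The Vandermonde matrix of these points is invertible, so the resulting arrays $\mu$ contain an open set of normalized arrays. By Theorem~\ref{thm:threshold}, one of them has $\dim\cV=1$. Use it in two equally likely groups, and set $X_k=X_3$ and $o_k\equiv1$ for $k>3$. Then $G_k=G_3$, so for small $\sigma$ this distribution $P$ lies in $\cP_K(2\sigma)$ for every $K$.

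Let $F$ be any distribution of $(U,X)$ with $U\in(0,1]$, and hold $(Z,Y_1)$ at a fixed value under $F$. In the treated group, replace the distribution of $(U,X,Z,Y_1)$ by $(1-t)P+tF$, keep $o\equiv1$, and define $Y_2(0)$ so that Assumption~\ref{a:pt} holds. Each entry of $G_k$ changes by at most $t$. For a fixed small $t>0$, all these distributions lie in $\cP_K(\sigma)$. Two choices of $F$ give ATTs that differ by $t$ times the difference in their means of $X_0$. Below, $x$ and $x'$ are answer vectors with $x_0=1$ and $x_0'=-1$.

\medskip\noindent\textbf{The term $\gamma_1^K$.} For $r=0,\dots,K+1$, let $u_r=(r+1)/(K+2)$ and $a_r=(-1)^{K+1-r}\binom{K+1}{r}$. These are finite difference weights, so $\sum_ra_ru_r^e=0$ for $e=0,\dots,K$, and
\[
\kappa\equiv\sum_ra_ru_r^{K+1}=\frac{(K+1)!}{(K+2)^{K+1}}\ge(2\mathrm e)^{-(K+1)}.
\]
Let the signed measure $\xi$ put mass $a_r(1+u_r)^{K+1}$ at $(u_r,x)$ and the opposite mass at $(u_r,x')$. Given $U=u$, the set $A$ is answered with probability $u^{K+1-|A|}/(1+u)^{K+1}$. Thus $\xi$ induces mass zero on $(A,x)$ and $(A,x')$ for all $A\ne\emptyset$, and masses $\kappa$ and $-\kappa$ for $A=\emptyset$. It follows that $\xi$ induces the zero measure on the observed data, has total mass zero, and satisfies $\int x_0\,d\xi=2\kappa$.

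The positive and negative parts of $\xi$ have equal mass, at most $4^{K+1}$. Normalize them to obtain two choices of $F$. The resulting distributions are observationally equivalent, and their ATTs differ by at least $2t(8\mathrm e)^{-(K+1)}$. Every estimator has risk at least half this amount under one of them. We may take $\gamma_1=1/(8\mathrm e)$.

\medskip\noindent\textbf{The term $n^{-1/2}$.} Let $F^\pm$ put mass $1/2\pm1/(4\sqrt n)$ at $(1,x)$ and the rest at $(1,x')$. The ATTs differ by $t/\sqrt n$. By the data processing inequality, the Kullback--Leibler divergence between the two samples is at most $n\,\mathrm{KL}(F^+,F^-)\le C$. Any test between two distributions with divergence at most $C$ errs with probability at least $\mathrm e^{-C}/4$ under one of them \citep[Theorem~2.2]{tsybakov2009}. The minimax risk is therefore at least $t\,\mathrm e^{-C}/(8\sqrt n)$. Averaging the two lower bounds completes the proof.
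\end{proof}

\section{Extension to Directly Dependent Response Indicators}\label{app:direct}

Skipping one question may directly encourage skipping the next. To allow this, replace Assumption~\ref{a:sep} by
\begin{equation}\label{eq:lambda}
\Pr(\mathcal A=A\mid X=x,Z=z)=\lambda(A)\,h(|A|,x,z)\prod_{j\notin A}o_j(x_j),
\end{equation}
where $\lambda>0$ is arbitrary. Rescaling each $o_j$, we can normalize $\lambda(A)=1$ for $|A|=K$. When all response patterns have positive probability, the self-censoring model of \citet[equation~(1) and Theorem~1]{li2022} has this form with $h$ not depending on $|A|$. Thus \eqref{eq:lambda} contains both that model and the logistic model.

\begin{proposition}[Bounds with directly dependent indicators]
Suppose \eqref{eq:lambda} holds and the swap equations with $|B|=K-1$ have a one-dimensional solution space. Then $o$ is identified up to scale, and $\theta_d$ lies in an identified interval of length $(y^+-y^-)b_d$. If $K\ge3$ and $m_0=\dots=m_K$, this rank condition holds for almost every $\mu_K$.
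\end{proposition}
\begin{proof}
The right side of \eqref{eq:mu} is now multiplied by $\lambda(A)$. By the normalization, $o$ still solves the swap equations with $|B|=K-1$, so it is identified up to scale. Fix a scale. Then
\[
\omega_A\equiv\sum_{x_A,z}o_A(x)p_A(x_A,z)=\lambda(A)\sum_{x,z}\mu_{|A|}(x,z)
\]
is identified. Take a pattern $A\not\ni0$ of positive probability and $k\in A$, and let $A'=(A\setminus\{k\})\cup\{0\}$. In place of \eqref{eq:fullswap} we have
\[
o_k(x_k)\Pr(\mathcal A=A,X=x,Z=z)=\frac{\omega_A}{\omega_{A'}}\,o_0(x_0)\Pr(\mathcal A=A',X=x,Z=z).
\]
The left side of \eqref{eq:term} is therefore identified, pattern by pattern, and so is $\E[(1-R_0)f(Y_2)(1-Q)]$. With $f(y)=y-\bar y$, the remainder $\E[(1-R_0)f(Y_2)Q]$ is at most $(y^+-y^-)b_d/2$ in absolute value, as before.

For the last claim, Steps 1 and 2 of Appendix~\ref{app:threshold} use only $\mu_K$. When all items have the same number of categories, Step~2 also applies to $j=0$.
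\end{proof}

\end{document}
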